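# THE EMPIRICAL CENTRAL LIMIT THEOREM UNDER WEAK α-DEPENDENCE IN EVERY DIMENSION, WITH THE EXACT LOGARITHMIC THRESHOLD FOR PRODUCT-DOMINATED LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary ergodic sequence in $\mathbb R^d$ whose weak dependence coefficient, defined through the conditional probability of a single quadrant, satisfies $\tilde\alpha_1(k)=O(k^{-1}(\log k)^{-\gamma})$. We prove that its empirical process converges to a Gaussian process, whatever the marginal law, if $\gamma>2d+2$. For laws bounded by a multiple of a product probability measure, $\gamma>\max(3,d+1)$ suffices. This threshold is exact: at $\gamma=\max(3,d+1)$ the conclusion fails for a causal Bernoulli shift with uniform law. One ingredient is a sharp inequality between the Kolmogorov and $\mathbf L^p$ distances of two distribution functions on the unit cube, one of which has a bounded density. The dimension affects only its logarithmic factor and its constant. We also obtain the sharp multivariate LeVeque inequality and give an application to integrated wavelet estimators.

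*Mathematics subject classification (2020):* 60F17, 62G30, 60E15, 11K38, 62G08.

*Keywords and phrases:* Empirical process, weak dependence, Bernoulli shifts, discrepancy, matrix martingales, wavelet estimators.

## 1. Introduction

Many nonparametric statistics, including linear wavelet estimators, are functionals of the empirical distribution function. Let $(\mathbf X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with law $\mu$ and distribution function $F$, and put

$$Z_n(\mathbf t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbb 1\{\mathbf X_i\le\mathbf t\}-F(\mathbf t)\big),\qquad \mathbf t\in[-\infty,\infty]^d. \tag{1.1}$$

We ask how much dependence the convergence of $Z_n$ to a Gaussian process can tolerate.

Mixing assumptions exclude processes as simple as the autoregression with discrete innovations of [2]. For this reason [20] and [6] introduced the weaker coefficient

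$$\tilde\alpha_1(k)=\sup_{\mathbf t}\,\mathbb E\big|\mathbb P(\mathbf X_k\le\mathbf t\mid \mathbf X_0,\mathbf X_{-1},\dots)-F(\mathbf t)\big|. \tag{1.2}$$

In [1], a multi-point version of (1.2), with decay faster than $k^{-4}$, is used to study wavelet regression estimators at a fixed point. Remark 4.3 of that paper asks for uniform limit theorems, like those of [10], under this kind of dependence. The most basic such theorem is the convergence of (1.1). For an ergodic sequence, summability of $\tilde\alpha_1$ gives convergence of the finite-dimensional laws. The difficulty is tightness, because the supremum in (1.2) stands outside the expectation.

The earlier results known to us use stronger coefficients.

- [20, Chapter 7] proves convergence under strong mixing at rate $k^{-a}$, $a>1$.
- [7] uses two-point coefficients $\tilde\beta_2$, in which the supremum is inside the expectation, and requires the rate $k^{-a}$ with $a>2d$.
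- For $d=1$, [4] lowers the last requirement to $a>1$.
- The multivariate results of [5] and [9], for dynamical systems and Bernoulli shifts, require exponents that grow with $d$.

We show that for ergodic sequences the coefficient (1.2) is enough, and that the critical power of $k$ is $1$ in every dimension. The rate $k^{-1}(\log k)^{-\gamma}$ with $\gamma>2d+2$ suffices for every law $\mu$. If $\mu$ is bounded by a multiple of a product probability measure, we also determine the critical logarithmic exponent: this rate guarantees convergence if and only if

$$\gamma>\gamma_d:=\max(3,d+1).$$

The proof of the exact threshold has three ingredients. The first is a deterministic inequality, Theorem 4.3, which replaces the dimension-dependent powers in the discrepancy inequalities of [17] and [22] by the one-dimensional ones, at the cost of a necessary logarithm. The second writes the deviation of a conditional distribution function, through its Haar expansion, as a bilinear form plus a small remainder. The third is a matrix martingale inequality for these forms. A union bound in its place would lose one power of the logarithm when $d\ge2$.

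Several tools are borrowed. Haar expansions of discrepancy functions go back to [21], and dyadic boxes of a fixed volume are combined with positivity in [20]. Dyadic martingale decompositions in time appear in [19]. The matrix inequality rests on Lieb's theorem as used in [23], and is related to the arguments of [11] and [13]. For arbitrary laws we use the range trees of [3]. The one-dimensional counterexample uses binary search on thresholds, as in [15].

The paper is organized as follows. Section 2 collects facts about Haar wavelets. Section 3 describes the dependence coefficients and the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Section 6, with two auxiliary lemmas in Section 7.

## 2. Haar wavelets and dyadic boxes

We write $\lambda$ for Lebesgue measure, $|B|=\lambda(B)$, and $\partial=\partial_1\cdots\partial_d$. A *box* is a product of intervals.

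A dyadic interval of generation $u\ge0$ is an interval $[k2^{-u},(k+1)2^{-u})\subset[0,1)$. The one containing $t$ is denoted by $I_u(t)$. A product of $d$ dyadic intervals is a *dyadic box*. Its *shape* is the vector $\mathbf u$ of their generations, and its *level* is $|\mathbf u|=\sum u_i$. The box of shape $\mathbf u$ containing $\mathbf t$ is $B_{\mathbf u}(\mathbf t)$.

For $I\ne[0,1)$, let $h_I$ equal $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere, and let $\Lambda_I(y)=\operatorname{dist}(y,I^c)/|I|$. For $I=[0,1)$, put $h_I=\mathbb 1_I$ and $\Lambda_I(y)=(1-2y)_+\mathbb 1_I(y)$. Define $h_B$ and $\Lambda_B$ as tensor products.

For $t\in[0,1/2)$ and $y\in[0,1)$, set $\psi_0=0$ and $\psi_u(t,y)=2^u\lambda\{s\in I_u(t):s\ge y\}$ for $u\ge1$. Direct computation gives

$$\psi_{u+1}-\psi_u=h_{I_u(t)}(t)\Lambda_{I_u(t)}(y),\qquad |\psi_{u'}-\psi_u|\le\mathbb 1_{I_u(t)}(y)\quad(u'\ge u). \tag{2.1}$$

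If $t$ is a dyadic rational, then $\psi_u(t,y)\to\mathbb 1\{y\le t\}$ as $u\to\infty$.

For probability measures $\mu,\nu$ on $[0,1/4]^d$, write

$$D(\mathbf t)=(\nu-\mu)\{\mathbf y:\mathbf y\le\mathbf t\},\qquad \sigma=\nu+\mu,\qquad c_B=\int\Lambda_B\,d(\nu-\mu).$$

Let $T_J=2^{-J}\mathbb Z^d\cap[0,1/4]^d$. Fubini's theorem and (2.1) give the following properties.

**(H.1)** $|c_B|\le\sigma(B)$ and $|c_B|\le2^d|B|^{-1}\int_B|D|$.

**(H.2)** For $\mathbf t\in T_J$,
$$D(\mathbf t)=\lim_{J'\to\infty}\sum_{\mathbf u\in[0,J')^d}c_{B_{\mathbf u}(\mathbf t)}h_{B_{\mathbf u}(\mathbf t)}(\mathbf t).$$

**(H.3)** The sum of these terms over a product of finite integer intervals with smallest element $\mathbf u$ has absolute value at most $\sigma(B_{\mathbf u}(\mathbf t))$.

## 3. Statistical framework

The letters $C,c$ denote positive constants that may change from line to line. They may depend on fixed parameters, such as the dimension, the exponents and the constants in the assumptions. Inequalities between vectors are coordinatewise.

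### 3.1. Weak dependence notion

Let $\mathscr M_i$ be the $\sigma$-algebra generated by $(\mathbf X_j)_{j\le i}$.

**DEFINITION 3.1.** For $k\ge1$, the coefficient $\tilde\alpha_1(k)$ is given by (1.2), and

$$\tilde\beta_1(k)=\mathbb E\sup_{\mathbf t}\big|\mathbb P(\mathbf X_k\le\mathbf t\mid\mathscr M_0)-F(\mathbf t)\big|.$$

The sequence $\tilde\alpha_1$ is nonincreasing. It is bounded by $\tilde\beta_1$, by the multi-point coefficient $\tilde\alpha$ of [1], and by twice Rosenblatt's strong mixing coefficient.

#### 3.1.1. Example: causal Bernoulli shifts

Let $\mathbf X_i=H(\varepsilon_i,\varepsilon_{i-1},\dots)$, where the $\varepsilon_i$ are independent and identically distributed. Obtain $\mathbf X_k^*$ by replacing $(\varepsilon_i)_{i\le0}$ with an independent copy. If each coordinate of $\mathbf X_0$ has a bounded density, Markov's inequality gives

$$\tilde\alpha_1(k)\le\inf_{s>0}\big(Cs+s^{-p}\,\mathbb E|\mathbf X_k-\mathbf X_k^*|^p\big)\le C\|\mathbf X_k-\mathbf X_k^*\|_p^{p/(p+1)}.$$

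Theorem 4.1 therefore applies, in every dimension, when $\|\mathbf X_k-\mathbf X_k^*\|_p=O(k^{-a})$ with $a>1+1/p$. The joint law of the coordinates may be singular.

### 3.2. Linear wavelet estimators

Suppose that pairs $(\mathbf X_i,Y_i)\in\mathbb R^d\times\mathbb R$ are observed and that $\mathbf X_0$ has a density $f$. Put $g(\mathbf x)=\mathbb E(\varphi(Y_0)\mid\mathbf X_0=\mathbf x)f(\mathbf x)$. Let $\phi$ be a compactly supported orthonormal scaling function on $\mathbb R$, of class $\mathscr C^r$ with $r\ge1$ and with integral $1$. At resolution $\tau$, define

$$K_\tau(x,y)=2^\tau\sum_{k\in\mathbb Z}\phi(2^\tau x-k)\phi(2^\tau y-k),\qquad \hat g_n(\mathbf x)=\frac1n\sum_{i=1}^n\varphi(Y_i)\prod_{j=1}^dK_\tau\big(x_j,X_i^{(j)}\big).$$

This is the numerator of the regression estimator of [1], for a tensor-product basis. We consider its primitive and the corresponding target:

$$\hat\Psi_n(\mathbf t)=\int_{\mathbf x\le\mathbf t}\hat g_n(\mathbf x)\,d\mathbf x,\qquad \Psi(\mathbf t)=\int_{\mathbf x\le\mathbf t}g(\mathbf x)\,d\mathbf x.$$

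## 4. Assumptions and main results

We use two assumptions.

**(A.1)** The sequence $(\mathbf X_i)$ is strictly stationary and ergodic, and $\tilde\alpha_1(k)=O\big(k^{-1}(\log k)^{-\gamma}\big)$.

**(A.2)** There are probability measures $\pi_1,\dots,\pi_d$ on $\mathbb R$ and $M<\infty$ such that $\mu\le M\,\pi_1\otimes\cdots\otimes\pi_d$.

**Comments on the assumptions.** Assumption (A.1) involves one future observation and one quadrant at a time. No joint densities are required. Assumption (A.2) always holds for $d=1$. In higher dimension it covers bounded copula densities, bounded densities with compact support, and nondegenerate Gaussian laws.

**THEOREM 4.1.** *Assume (A.1) and one of the following conditions:*

*(i) (A.2) holds and $\gamma>\gamma_d=\max(3,d+1)$;*

*(ii) $\gamma>2d+2$.*

*Then $Z_n$ converges in distribution in $\ell^\infty([-\infty,\infty]^d)$ to a tight centered Gaussian process with covariance*

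$$\Gamma(\mathbf s,\mathbf t)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\mathbb 1\{\mathbf X_0\le\mathbf s\},\mathbb 1\{\mathbf X_k\le\mathbf t\}\big).$$

The exponent in (i) cannot be improved.

**THEOREM 4.2.** *For every $d\ge1$ there is a causal Bernoulli shift, uniformly distributed on $[0,1]^d$ and satisfying (A.1) with $\gamma=\gamma_d$, for which $Z_n$ does not converge in distribution to any tight limit in $\ell^\infty([0,1]^d)$.*

The next result is deterministic. For a probability measure $\nu$ on $[0,1]^d$ with Fourier coefficients $\hat\nu(\mathbf h)$, the diaphony is

$$\operatorname{Dia}(\nu)=\Big(\sum_{\mathbf h\in\mathbb Z^d\setminus\{0\}}|\hat\nu(\mathbf h)|^2\prod_{i=1}^d\max(1,|h_i|)^{-2}\Big)^{1/2}.$$

**THEOREM 4.3.** *Let $\mu\ne\nu$ be probability measures on $[0,1]^d$ with $\mu\le M\lambda$. Put $D(\mathbf t)=(\nu-\mu)([\mathbf 0,\mathbf t])$ and $\delta=\sup|D|$. For $1\le p<\infty$,*

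$$\delta^{1+1/p}\le C(d,M,p)\,\|D\|_{\mathbf L^p([0,1]^d)}\,\log^{d-1}(e/\delta). \tag{4.1}$$

*If $\mu=\lambda$, then also*

$$\delta^{3/2}\le C(d)\operatorname{Dia}(\nu)\,\log^{d-1}(e/\delta). \tag{4.2}$$

*For $\mu=\lambda$, there is a sequence of measures $\nu$ with $\delta\to0$ along which both inequalities can be reversed up to constants.*

**REMARK 4.1.** The classical form of (4.1), see [17], has the power $1+d/p$ on the left and no logarithm. For $d=1$, (4.2) is the inequality of [14]. Its multivariate extension in [22] has the power $1+d/2$.

**REMARK 4.2.** If the law of $\mathbf X_0$ has a bounded density on the unit cube, (4.1) with $p=1$ gives

$$\tilde\beta_1(k)^2\le C\,\tilde\alpha_1(k)\log^{d-1}\big(e/\tilde\alpha_1(k)\big).$$

Thus moving the supremum inside the expectation costs a square root and a logarithm, whatever the dimension.

### 4.1. Application to wavelet estimators

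**COROLLARY 4.1.** *Suppose that $(\mathbf X_i,Y_i)$ satisfies the hypotheses of Theorem 4.1 in dimension $d+1$, that $\mathbf X_0$ has a density, and that $\varphi$ is left-continuous and of bounded variation. Let $\tau=\tau_n\to\infty$. Then $\sqrt n(\hat\Psi_n-\mathbb E\hat\Psi_n)$ converges in distribution in $\ell^\infty(\mathbb R^d)$ to a tight centered Gaussian process with covariance*

$$\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\varphi(Y_0)\mathbb 1\{\mathbf X_0\le\mathbf s\},\varphi(Y_k)\mathbb 1\{\mathbf X_k\le\mathbf t\}\big).$$

*Suppose in addition that $g$ has compact support and belongs to the Besov space $\mathbf B_{s,p,q}$, with $d/p<s<r$, and that $\sqrt n\,2^{-\tau(1+s-d/p)}\to0$. Then $\mathbb E\hat\Psi_n$ may be replaced by $\Psi$.*

## 5. Concluding remarks

Under (A.2), Theorems 4.1 and 4.2 determine exactly which rates $k^{-1}(\log k)^{-\gamma}$ guarantee the empirical central limit theorem. Two different obstructions produce the threshold. The exponent $d+1$ comes from perturbations spread over many box shapes and time scales around one point. The exponent $3$ comes from perturbations whose location is chosen in response to earlier fluctuations.

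Three questions remain open here. For arbitrary laws and $d\ge2$, we only know that the critical exponent lies in $[d+1,2d+2]$. Theorem 4.2 concerns the one-point coefficient, so a smaller logarithmic exponent might suffice for the multi-point coefficient of [1]. Finally, Corollary 4.1 concerns the integrated regression function and does not give confidence bands for the regression function itself.

## 6. Mathematical development

We begin with Theorem 4.3, which is used in the other two proofs.

### Proof of Theorem 4.3

**Upper bounds.** Let $B=\prod(a_i,b_i)$ be an open box in the unit cube, and let $0<v\le1/2$. Put $L=\log^{d-1}(e/v)$ and

$$\varrho_i(y)=\frac{(y-a_i)_+(b_i-y)_+}{b_i-a_i}.$$

On $(a_i,b_i)$ we have $|\varrho_i'|\le1$ and $\frac12\operatorname{dist}(y,\{a_i,b_i\})\le\varrho_i(y)\le1$. Hence the set $H=\{\mathbf y\in B:\prod\varrho_i(y_i)\le2v\}$ is covered by $2^d$ copies of $\{\mathbf s\in[0,1]^d:\prod s_i\le2^{d+1}v\}$, and

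$$|H|\le CvL.$$

Fix a smooth $\Phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $z=v^{-1}\prod\varrho_i(y_i)$ and $\chi(\mathbf y)=\Phi(z)$. Then $\chi$ is smooth, has compact support in $B$, and equals $1$ on $B\setminus H$. For a nonempty set $S$ of coordinates, we have on $B$

$$\partial_S\chi=\prod_{i\in S}\frac{\varrho_i'}{\varrho_i}\cdot\Big(z\frac d{dz}\Big)^{|S|}\Phi(z).$$

The last factor vanishes unless $1\le z\le2$, so $|\partial_S\chi|\le Cv^{-1}\mathbb 1_H$. Since $\int\chi\,d(\nu-\mu)=(-1)^d\int D\,\partial\chi$, Hölder's inequality gives

$$\mu(B)-\nu(B)\le\mu(H)+\int\chi\,d(\mu-\nu)\le CvL+Cv^{-1}(vL)^{1-1/p}\|D\|_p. \tag{6.1}$$

The box $[\mathbf 0,\mathbf t]$ contains an open box of the same $\mu$-measure. Its complement contains at most $d$ disjoint open boxes whose union has the same $\mu$-measure as that complement. Therefore $\delta$ is at most $d$ times the right side of (6.1). Choose $v=c\delta/\log^{d-1}(e/\delta)$, with $c$ so small that the first term contributes at most $\delta/2$. This proves (4.1).

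If $\mu=\lambda$, regard $\chi$ as a periodic function. The Cauchy–Schwarz inequality and Parseval's identity give

$$\Big|\int\chi\,d(\nu-\lambda)\Big|\le\operatorname{Dia}(\nu)\Big(\sum_{S\ne\emptyset}\|\partial_S\chi\|_2^2\Big)^{1/2}\le Cv^{-1}(vL)^{1/2}\operatorname{Dia}(\nu).$$

The same choice of $v$ proves (4.2).

**Sharpness.** Let $\zeta$ be the trapezoidal function equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. For a large integer $l$, define

$$G_l(\mathbf t)=2^{-d-l}\sum_{|\mathbf u|=l,\ \min u_i\ge l/(2d)}\ \prod_{i=1}^d\zeta(2^{u_i}t_i).$$

This function vanishes when $\max|t_i|\ge2^{-l/(2d)}$. The mixed derivative of the term indexed by $\mathbf u$ is carried by the set $E_{\mathbf u}=\prod\{2^{-u_i-1}<|t_i|\le2^{-u_i}\}$, and these sets are disjoint. On $E_{\mathbf w}$, no term is nonzero if $|\mathbf w|<l$, and at most $(|\mathbf w|-l+1)^{d-1}$ terms are nonzero otherwise. Summing over $\mathbf w$ for the last estimate, we obtain

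$$|\partial G_l|\le1,\qquad \|G_l\|_\infty=G_l(\mathbf 0)\asymp2^{-l}l^{d-1},\qquad \|G_l\|_p^p\le C2^{-l(p+1)}l^{d-1}. \tag{6.2}$$

Let $\nu$ have density $1+\partial G_l$, with $G_l$ translated to the center of the cube. Then $D$ is that translate of $G_l$, and $\operatorname{Dia}(\nu)\le(2\pi)^d\|G_l\|_2$. The reverse inequalities follow from (6.2). $\square$

### Proof of Theorem 4.1

**Reduction.** In case (i) we may assume $d\ge2$. Indeed, if $d=1$, we append an independent sequence of independent uniform variables as a second coordinate, which changes neither $\tilde\alpha_1$ nor $\gamma_d$. In case (ii), let the $\pi_j$ be the marginals of $\mu$.

Let $\Pi_j$ be the distribution function of $\pi_j$. With independent uniform variables $V_i^{(j)}$, independent of the sequence, put

$$U_i^{(j)}=\Pi_j\big(X_i^{(j)}-\big)+V_i^{(j)}\pi_j\big(\{X_i^{(j)}\}\big).$$

The sequence $(\mathbf U_i)$ is stationary and ergodic. Almost surely, for all $\mathbf t$, we have $\mathbf X_i\le\mathbf t$ if and only if $U_i^{(j)}\le\Pi_j(t_j)$ for every $j$. The probability of $\{\mathbf U_k\le\mathbf s\}$ given $\mathbf X_k$ is a convex combination of indicators of quadrants, possibly with some faces removed. Each of these is a monotone limit of indicators of closed quadrants, so $\tilde\alpha_1$ does not increase.

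Replacing $\mathbf X_i$ by $\mathbf U_i/4$ and changing $M$, we may therefore assume that $\mu$ is carried by $[0,1/4]^d$ and has marginal densities at most $M$. In case (i) we also have $\mu\le M\lambda$. It suffices to consider $\mathbf t\in[0,1/4]^d$.

The first lemma is the bilinear representation. We use the notation of Section 2, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**LEMMA 6.1.** *Let $d\ge2$, $\mu\le M\lambda$ and $0<\epsilon<1$. For every large $J$ there are vectors $\mathbf a(\mathbf t),\mathbf b(\mathbf t)$, $\mathbf t\in T_J$, of squared Euclidean norm at most $J^{d-1}$, with the following property. To every probability measure $\nu$ on $[0,1/4]^d$ one can measurably associate a matrix $A$ such that, for all $\mathbf t\in T_J$,*

$$|D(\mathbf t)-\mathbf a(\mathbf t)^\top A\,\mathbf b(\mathbf t)|^2\le CJ^{d-2+\epsilon}x^2, \tag{6.3}$$

$$|A\,\mathbf b(\mathbf t)|^2+|A^\top\mathbf a(\mathbf t)|^2\le CJ^\epsilon x^2,\qquad \|A\|_{HS}^2\le CJ^{2d}x^2, \tag{6.4}$$

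*where $x^2=\max\big(2^{-J},\int_{[-1,2]^d}|D|\big)$.*

*Proof of Lemma 6.1.* Norms of $D$ are taken on $[-1,2]^d$. Put $p=1+\epsilon/(2d)$. Theorem 4.3, with exponent $1$, gives $\|D\|_\infty\le CxJ^d$. Hence $\|D\|_p^p\le Cx^{p+1}J^{d(p-1)}$.

Let $\ell$ be the least integer with $2^{-\ell}\le xJ^{-d}$. For large $J$ we have $1\le\ell\le J$ and

$$2^{\ell(p-1)}\|D\|_p^p\le CJ^\epsilon x^2. \tag{6.5}$$

*Step 1: local averages.* Let $3B$ be the box with the same center as $B$ and tripled sides, and put $w(B)=|B|^{-1}\int_{3B}|D|$. Integrate against $\nu-\mu$ the product of trapezoids that equals $1$ on $B$ and $0$ outside $3B$. This gives $\nu(B)\le\mu(3B)+w(B)$, so

$$\sigma(B)\le C_0|B|+w(B),\qquad C_0=(3^d+1)M. \tag{6.6}$$

Fix $\mathbf t$ and a coordinate $j$. Let $\mathscr B_l$ be the family of dyadic boxes of level $l$ whose $i$th side contains $t_i$ for every $i\ne j$. We claim that

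$$\sum_{B\in\mathscr B_l}|B|\,w(B)^p\le C\|D\|_p^p. \tag{6.7}$$

For $B\in\mathscr B_l$ of shape $\mathbf u$, put

$$B^\circ=\{\mathbf y\in B:y_i\notin I_{u_i+1}(t_i)\text{ for all }i\ne j\}.$$

Then $|B^\circ|=2^{1-d}|B|$. A point of $B^\circ$ determines the $u_i$ for $i\ne j$, hence $u_j$, and hence $B$. So the sets $B^\circ$ are disjoint. On $B^\circ$, the number $w(B)$ is at most $3^d$ times the strong maximal function of $D\mathbb 1_{[-1,2]^d}$, that is, the supremum of its absolute averages over boxes containing the point. This maximal operator is bounded on $\mathbf L^p$ for $p>1$ by [12], which proves (6.7).

*Step 2: coefficients on one level.* Call a dyadic box *heavy* if $\sigma(B)\ge2C_0|B|$. By (6.6), a heavy box satisfies $\sigma(B)\le2w(B)$. The unit cube is not heavy. A maximal heavy box $B'$ is therefore contained in a non-heavy dyadic box of twice its volume, so $\sigma(B')\le4C_0|B'|$. Together with (H.1), this gives, for $q\in\{1,p\}$,

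$$\begin{aligned}\sigma(B')^2&\le C|B'|^{2-q}w(B')^q&&\text{if }B'\text{ is a maximal heavy box},\\ c_B^2&\le C|B|^{2-q}w(B)^q&&\text{if }B\text{ is not heavy}.\end{aligned} \tag{6.8}$$

Every heavy $B\in\mathscr B_l$ lies in a maximal heavy box $B'\in\mathscr B_{l'}$ with $l'\le l$. The level-$l$ boxes inside $B'$ have at most $(l-l'+1)^{d-1}$ shapes, and for each shape the sum of their squared $\sigma$-masses is at most $\sigma(B')^2$. By (6.7) and (6.8),

$$\sum_{B\in\mathscr B_l\text{ heavy}}\sigma(B)^2\le C\sum_{l'\le l}(l-l'+1)^{d-1}2^{l'(p-1)}\|D\|_p^p\le C2^{l(p-1)}\|D\|_p^p.$$

Adding the non-heavy boxes and using (6.5), we get, for $l\le\ell$,

$$\sum_{B\in\mathscr B_l}c_B^2+\sum_{B\in\mathscr B_l\text{ heavy}}\sigma(B)^2\le C2^{(l-\ell)(p-1)}J^\epsilon x^2. \tag{6.9}$$

We also need a crude global bound. The sum of $|B|w(B)$ over all boxes of one shape is at most $3^dx^2$. Apply (6.8) with $q=1$, again grouping the heavy boxes inside maximal heavy boxes. For each shape in $[0,J)^d$ this gives $\sum c_B^2\le CJ^dx^2$. Hence

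$$\sum_{B\text{ with shape in }[0,J)^d}c_B^2\le CJ^{2d}x^2. \tag{6.10}$$

*Step 3: the matrix.* Write $\mathbf u=(u_1,u_2,\mathbf u'')$ and $\mathbf t=(t_1,t_2,\mathbf t'')$, and put

$$U=\{\mathbf u:\ u_1+|\mathbf u''|<\ell,\ u_2+|\mathbf u''|<\ell\}.$$

Call a dyadic box *retained* if its shape belongs to $U$ and either its level is less than $\ell$ or $\sigma(B)\ge2C_02^{-\ell}$. Every dyadic box containing a retained box is retained.

Index rows and columns by pairs $(I,R)$, where $I$ is a dyadic interval and $R$ is a dyadic box in $[0,1)^{d-2}$, all generations being less than $J$. For $d=2$, omit $R$. The entry of $A$ in row $(I,R)$ and column $(I',R')$ is $c_{I\times I'\times R}$ if $R=R'$ and this box is retained. It is zero otherwise. Put

$$\mathbf a(\mathbf t)_{(I,R)}=h_I(t_1)h_R(\mathbf t''),\qquad \mathbf b(\mathbf t)_{(I',R)}=h_{I'}(t_2)\mathbb 1_R(\mathbf t'').$$

These vectors have the required norms, and

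$$\mathbf a(\mathbf t)^\top A\,\mathbf b(\mathbf t)=\sum_{B\text{ retained}}c_Bh_B(\mathbf t).$$

The Hilbert–Schmidt bound follows from (6.10).

Split $A\,\mathbf b(\mathbf t)$ according to the levels of the boxes. At a given level, each row contains at most one nonzero term, and its box belongs to $\mathscr B_l$ with $j=1$. By (6.9) and the triangle inequality, the levels $l<\ell$ contribute a vector of norm at most $CJ^{\epsilon/2}x$.

Now fix a row that contains retained terms of level at least $\ell$. Since $u_1+|\mathbf u''|<\ell$, the generations $u_2$ of these terms form an integer interval whose first box $B^*$ has level exactly $\ell$. This box is retained, hence heavy. By (2.1), the terms telescope to a quantity of absolute value at most $\sigma(B^*)$. Different rows have different boxes $B^*\in\mathscr B_\ell$, so (6.9) again gives the bound $CJ^{\epsilon/2}x$. The same argument with $j=2$ applies to $A^\top\mathbf a(\mathbf t)$. This proves (6.4).

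*Step 4: the remainder.* Consider the expansion (H.2). The boxes with shape in $U$ that are not retained contribute at most $2C_0J^d2^{-\ell}\le Cx$.

We partition the complement of $U$ into products of integer intervals.

- On $\{u_1+|\mathbf u''|<\ell\le u_2+|\mathbf u''|\}$, fix $\mathbf u''$. The resulting set is a product with smallest element $(0,\ell-|\mathbf u''|,\mathbf u'')$.
- On $\{u_1+|\mathbf u''|\ge\ell\}$, read the coordinates in the order $u_1,u_3,\dots,u_d$. Fix the first position at which their running sum is at least $\ell$, and fix all earlier values. The resulting set is a product whose smallest element has level $\ell$ and $u_2=0$.

Within each of the two families, the smallest elements are distinct. By (H.3), the total contribution is at most $2\sum\sigma(B)$, where the sum is over the level-$\ell$ boxes containing $\mathbf t$ with $u_1=0$ or $u_2=0$. There are at most $CJ^{d-2}$ such boxes. The non-heavy ones contribute at most $Cx$. By (6.9) and the Cauchy–Schwarz inequality, the heavy ones contribute at most $CJ^{(d-2+\epsilon)/2}x$. This proves (6.3). $\square$

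In case (i), fix $\kappa$ with $d-1<\kappa<\gamma-2$. In case (ii), put $\kappa=2d$. In both cases

$$\eta:=(\gamma-\kappa)/2-1>0.$$

**LEMMA 6.2.** *Let $\nu_1,\dots,\nu_N$ be random probability measures on $[0,1/4]^d$, adapted to a filtration $(\mathscr G_q)$. Let $D_q$ be the distribution function of $\nu_q-\mu$. Suppose that $\mathbb E|D_q(\mathbf t)|\le\alpha$ for all $q$ and $\mathbf t$, where $\alpha\ge2^{-J}$ and $J$ is large. Then*

$$\mathbb E\max_{\mathbf t\in T_J}\Big|\sum_{q=1}^N\big(D_q(\mathbf t)-\mathbb E(D_q(\mathbf t)\mid\mathscr G_{q-1})\big)\Big|\le C\sqrt{J^\kappa N\alpha}.$$

*Proof of Lemma 6.2.* In case (i), apply Lemma 6.1 to each $\nu_q$, with $\epsilon<\kappa-d+1$. The corresponding numbers $x_q$ satisfy $\mathbb Ex_q^2\le C\alpha$. Since $\log(2\,\#T_J)\le CJ$, Lemma 7.1(a) and (6.3) bound the contribution of the remainders by $C(J^{d-1+\epsilon}N\alpha)^{1/2}$. For the bilinear parts, use (6.4) and Lemma 7.1(b) with $Q=2J^{d-1}$ and $\vartheta=J^{-2d}$. Their contribution is at most $C(J^{d-1+\epsilon}N\alpha\log J)^{1/2}$.

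In case (ii), apply Lemma 7.2 to a quadrant and to the $d$ boxes that partition its complement. For $D=D_q$ and $1\le l\le J$, we obtain

$$\|D\|_\infty\le y_l+W_l,\qquad y_l=C_1J^{d-1}2^{-l},\qquad W_l=d\sum_{R\in\mathscr R_l}|(\nu_q-\mu)(R)|,$$

where $C_1\ge1$. Inclusion–exclusion gives $\mathbb EW_l\le CJ^{d-1}2^l\alpha$. Either $\|D\|_\infty\le2y_J$, or $2y_l<\|D\|_\infty\le4y_l$ for some $l$, in which case $\|D\|_\infty\le2W_l$. Therefore

$$\mathbb E\|D\|_\infty^2\le4y_J^2+8\sum_{l=1}^Jy_l\,\mathbb EW_l\le CJ^{2d-1}\alpha.$$

Lemma 7.1(a) completes the proof. $\square$

Let $\Omega_{n,J}$ be the maximum of $|Z_n(\mathbf t)-Z_n(\mathbf s)|$ over the pairs $\mathbf s\le\mathbf t$ in $T_J$ with $|\mathbf t-\mathbf s|_\infty\le2^{-J/2}$.

**LEMMA 6.3.** *If $J$ is a sufficiently large power of two and $J\le2\log_2n$, then $\mathbb E\Omega_{n,J}\le CJ^{-\eta}$.*

*Proof of Lemma 6.3.* Put $m=2^{J/16}$ and, for $k\ge1$,

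$$R^k(\mathbf t)=n^{-1/2}\sum_{i=1}^n\big(\mathbb P(\mathbf X_i\le\mathbf t\mid\mathscr M_{i-k})-F(\mathbf t)\big).$$

We treat $R^m$ and $Z_n-R^m$ separately.

*The term $R^m$.* For $j\ge J/16$, split $R^{2^j}-R^{2^{j+1}}$ according to the residue of $i$ modulo $2^{j+1}$. Along a residue class $(i_q)$, take $\mathscr G_q=\mathscr M_{i_q}$, and let $\nu_q$ be the conditional law of $\mathbf X_{i_q}$ given $\mathscr M_{i_q-2^j}$. Lemma 6.2 applies on the grid $T_{16j}\supset T_J$, with $\alpha=C2^{-j}j^{-\gamma}$. The square roots of the sizes of the classes sum to at most $(2^{j+1}n)^{1/2}$. Hence

$$\mathbb E\max_{T_J}\big|R^{2^j}-R^{2^{j+1}}\big|\le Cj^{(\kappa-\gamma)/2}=Cj^{-1-\eta}.$$

For fixed $n$ and $\mathbf t$, $R^k(\mathbf t)\to0$ in $\mathbf L^1$ as $k\to\infty$. Summing over $j$ gives

$$\mathbb E\max_{T_J}|R^m|\le CJ^{-\eta}. \tag{6.11}$$

*The term $Z_n-R^m$.* Put $w=2^{-J/8}$ and $N=\lceil n/m\rceil$. Since $J\le2\log_2n$, we have $Nw^3\ge1$. Fix a residue class $(i_q)$ modulo $m$, and write $p_q(E)=\mathbb P(\mathbf X_{i_q}\in E\mid\mathscr M_{i_q-m})$.

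Consider the at most $d/w$ slabs $S=\{\mathbf y:kw<y_j\le(k+1)w\}$ in the unit cube. For $q\le q'$,

$$|\operatorname{Cov}(p_q(S),p_{q'}(S))|=\big|\mathbb E\big[p_q(S)\big(\mathbb 1_S(\mathbf X_{i_{q'}})-\mu(S)\big)\big]\big|\le2\tilde\alpha_1\big((q'-q+1)m\big).$$

Thus $\operatorname{Var}\sum_qp_q(S)\le CN$, and

$$\mathbb E\max_S\sum_qp_q(S)\le MNw+C\sqrt{N/w}\le CNw. \tag{6.12}$$

The pairs defining $\Omega_{n,J}$ give at most $2^{2dJ}$ sets $E=[\mathbf 0,\mathbf t]\setminus[\mathbf 0,\mathbf s]$, each covered by $2d$ slabs. For $|\theta|\le1$, the inequality $e^\theta-1\le\theta+\theta^2$ gives

$$\mathbb E\exp\Big(\theta\sum_q\big(\mathbb 1_E(\mathbf X_{i_q})-p_q(E)\big)-\theta^2\sum_qp_q(E)\Big)\le1.$$

Take $\theta=\pm(Nw)^{-1/2}$. Jensen's inequality and (6.12) yield

$$\mathbb E\max_E\Big|\sum_q\big(\mathbb 1_E(\mathbf X_{i_q})-p_q(E)\big)\Big|\le CJ\sqrt{Nw}.$$

Summing over the $m$ classes and dividing by $\sqrt n$ gives at most $CJ\sqrt{mw}=CJ2^{-J/32}$. Together with (6.11), this proves the lemma. $\square$

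**End of the proof of Theorem 4.1.** Let $\mathbf t_J$ be $\mathbf t$ rounded down to $T_J$, and let $J_n$ be the power of two in $(\log_2n,2\log_2n]$. Comparing $\mathbf t$ with its lower and upper roundings, and using monotonicity of distribution functions, we get

$$|Z_n(\mathbf t)-Z_n(\mathbf t_{J_n})|\le\Omega_{n,J_n}+dMn^{-1/2}.$$

Also, $|Z_n(\mathbf t_{2J})-Z_n(\mathbf t_J)|\le\Omega_{n,2J}$. Lemma 6.3 therefore gives, for every large power of two $J$,

$$\limsup_{n\to\infty}\mathbb E\sup_{\mathbf t}|Z_n(\mathbf t)-Z_n(\mathbf t_J)|\le CJ^{-\eta}. \tag{6.13}$$

For the finite-dimensional laws we use [8, Theorem 1]. It implies that a centered, square integrable, adapted, stationary ergodic sequence $(\xi_i)$ with $\sum_{k\ge1}\mathbb E|\xi_0\mathbb E(\xi_k\mid\mathscr M_0)|<\infty$ satisfies the central limit theorem, with variance $\sum_{k\in\mathbb Z}\mathbb E\xi_0\xi_k$. Since $\sum\tilde\alpha_1(k)<\infty$, this applies to every finite linear combination of centered quadrant indicators.

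Finite-dimensional convergence and the finite-partition approximation (6.13) imply convergence to a tight limit, by [24, Theorems 1.5.4 and 1.5.6]. $\square$

### Proof of Theorem 4.2

We perturb the uniform law in infinitely many stages. Each stage produces an oscillation of $Z_n$ of order one, inside a small cube, at one sample size.

**Step 1: one stage.** Let $J$ be a large power of two, and put

$$n=2^{20J},\qquad K=2^{13J},\qquad \omega=2^{-J/d}.$$

A *run* consists of $n$ consecutive times, divided into blocks of length $K$. The blocks carry independent Bernoulli variables $\xi_b$ with parameter $\rho\le J2^{-7J}$. The *profile* at the $k$th time of block $b$ is

$$P=(\xi_b-\rho)G_{b,k}.$$

Here $G_{b,k}$ is determined by $\xi_1,\dots,\xi_{b-1}$ and vanishes outside $[-\omega,\omega]^d$. It is the distribution function of a bounded signed density $\partial G_{b,k}$ with $\|\partial G_{b,k}\|_1\le1$. We take $G_{b,k}=0$ for $k\le2^{12J}$, and choose the remaining functions so that the following properties hold.

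**(a)** $\partial P\ge-1$, and $\partial P\ge-2^{-J}$ when $\xi_b=0$.

**(b)** $\rho\|G_{b,k}\|_1\le CKJ^{-\gamma_d}k^{-2}$.

**(c)** There is a point $\mathbf t^*\in[-\omega,\omega]^d$, depending on the $\xi_b$, such that with probability at least $1/4$ the profiles of the run sum at $\mathbf t^*$ to at least $c\sqrt n$ in absolute value.

*The case $d\ge2$.* Take $\rho=K/n$. Let $G_{b,k}$ be the function $G_l$ of (6.2), with $l=\lceil\log_2(kJ^d/\sqrt n)\rceil\in[2J,4J]$. Then

$$\|G_{b,k}\|_1\le Cnk^{-2}J^{-d-1},\qquad G_{b,k}(\mathbf 0)\ge\frac{c\sqrt n}{Jk}.$$

Properties (a) and (b) follow. With probability $(1-\rho)^{1/\rho}\ge1/4$, all the $\xi_b$ vanish. The profiles then sum at $\mathbf 0$ to $-\sum_kG_{1,k}(\mathbf 0)\le-c\sqrt n$, which gives (c).

*The case $d=1$.* Take $\rho=JK/n$, and divide the run into $J$ consecutive groups of $1/\rho$ blocks. Start with $I_1=[0,2^{-4J}]$. Let $A_q$ be the middle third of $I_q$. Let $I_{q+1}$ be the left third of $I_q$ if all the $\xi_b$ in group $q$ vanish, and the right third otherwise. For a block $b$ in group $q$, put

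$$x_k=\frac{\sqrt n}{J^2k},\qquad \partial G_{b,k}=\frac{x_k}{|A_q|}\mathbb 1_{A_q}-\mathbb 1_{[-x_k,0]}.$$

We have $2^{-4J}\le x_k\le2^{-2J}$ and $|A_q|\ge2^{-6J}$. Thus $\rho x_k/|A_q|\le J2^{-3J}$, which gives (a). Also $\|G_{b,k}\|_1\le2x_k^2$, which gives (b).

Let $t^*$ be the midpoint of $I_{J+1}$. On $I_1$, the function $G_{b,k}$ equals $-x_k$ to the left of $A_q$ and $0$ to its right. So group $q$ contributes $\sum_kx_k\ge c\sqrt n/J$ at $t^*$ if all its $\xi_b$ vanish, and contributes zero otherwise. The number of groups of the first kind is binomial, with $J$ trials and success probability at least $1/4$. This gives (c).

**Step 2: the stationary sequence.** Use independent stages with parameters $J_1<J_2<\cdots$, increasing as fast as Step 4 requires. In stage $r$, mark each integer independently with probability $1/n_r$. At each mark start a run, which ends after $n_r$ times or just before the next mark, whichever comes first. At the start of a run, draw a center $\mathbf z$ uniformly in $[1/4,3/4]^d$. Draw $\xi_b$ at the first time of block $b$.

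Let $P_i^r$ be the profile at time $i$, translated to the center of its run, and let $P_i^r=0$ outside runs. Say that stage $r$ *fires* at time $i$ if $i$ lies in one of its blocks with $\xi_b=1$. Put $\chi_i^r=0$ if some stage $r'>r$ fires at time $i$, and $\chi_i^r=1$ otherwise.

Given all these variables, draw the $\mathbf X_i$ independently on $[0,1]^d$, with densities

$$1+\frac12\sum_r\chi_i^r\,\partial P_i^r. \tag{6.14}$$

The series converges in $\mathbf L^1$, because $\sum\rho_r<\infty$. At most one firing stage has $\chi_i^r=1$, so (a) shows that (6.14) is nonnegative. Its integral is $1$ because the profiles have compact support. Its expectation is $1$ because $\xi_b-\rho$ is centered and independent of the other factors in its term.

Thus $\mathbf X_i$ is uniform. It is a fixed measurable function of the independent variables attached to the times $j\le i$, so $(\mathbf X_i)$ is a causal Bernoulli shift. In particular, it is ergodic.

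**Step 3: the coefficient.** Fix $m\ge2$, $\mathbf t$ and $r$. Condition on all variables up to time $0$, on all marks and centers, and on all other stages. The conditional mean of $\chi_m^rP_m^r(\mathbf t)$ is zero unless $m$ is the $k$th time of a block with $k>m$.

For a given $k$, this requires a mark at one of $n_r/K_r$ specified times, and so has probability at most $1/K_r$. The center has a bounded density, and $\mathbb E|\xi_b-\rho_r|\le2\rho_r$. By (b), stage $r$ contributes at most $CJ_r^{-\gamma_d}\sum_{m<k\le K_r}k^{-2}$ to $\tilde\alpha_1(m)$. Since the $J_r$ are distinct powers of two,

$$\tilde\alpha_1(m)\le\frac Cm\sum_{r:\,13J_r>\log_2m}J_r^{-\gamma_d}\le\frac C{m(\log m)^{\gamma_d}}.$$

**Step 4: failure of tightness.** Fix $r$, and write $n=n_r$ and $\omega=\omega_r$. With probability at least $c$, stage $r$ has exactly one mark in $(-n,2n]$, this mark lies in $[1,n]$, and its run satisfies the inequality in (c). On this event put $\mathbf t=\mathbf z+\mathbf t^*$ and $\mathbf s=\mathbf z-(\omega,\dots,\omega)$. Otherwise put $\mathbf s=\mathbf t=\mathbf 0$.

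Given the variables of all stages, the mean of $\sqrt{2n}\,(Z_{2n}(\mathbf t)-Z_{2n}(\mathbf s))$ is

$$\Xi=\frac12\sum_{r'}\sum_{i=1}^{2n}\chi_i^{r'}\big(P_i^{r'}(\mathbf t)-P_i^{r'}(\mathbf s)\big).$$

Choose the parameters so that $n_r\sum_{r'>r}\rho_{r'}\to0$. With probability tending to one, no later stage fires in $[1,2n]$. In that case $\chi_i^r=1$ throughout, and the later stages contribute $o(1)$ to $\Xi$.

For $r'<r$, condition on all other stages and on the marks and centers of stage $r'$. Its block sums are then martingale differences. They are bounded by $C(J_{r'})\omega$, since the profiles are Lipschitz. Its contribution to $\Xi$ therefore has $\mathbf L^2$ norm at most $C(J_{r'})\omega\sqrt{2n}$. Choose the parameters so that also $\omega_r\sum_{r'<r}C(J_{r'})\to0$. We conclude that $\mathbb P(|\Xi|\ge c\sqrt n)\ge c$ for all large $r$.

Conditionally on the stages, the number of observations in $[\mathbf 0,\mathbf t]\setminus[\mathbf 0,\mathbf s]$ is a sum of independent indicators. Its variance is at most its mean, and hence at most $4d\omega n+|\Xi|$. Chebyshev's inequality now gives

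$$\liminf_{r\to\infty}\mathbb P\Big(\sup_{|\mathbf s-\mathbf t|_\infty\le2\omega_r}|Z_{2n_r}(\mathbf t)-Z_{2n_r}(\mathbf s)|\ge c\Big)>0. \tag{6.15}$$

Since $\sum\tilde\alpha_1(k)<\infty$, any tight limit of $Z_n$ would be Gaussian with covariance $\Gamma$. This covariance is continuous, by dominated convergence. Convergence to a tight Gaussian process implies asymptotic equicontinuity for its standard deviation semimetric [24, Example 1.5.10], and hence for the Euclidean distance. This contradicts (6.15). $\square$

### Proof of Corollary 4.1

Put $h=2^{-\tau}$ and $k_t(y)=\int_{-\infty}^tK_\tau(x,y)\,dx$. This function equals $1$ for $y\le t-Ch$, equals $0$ for $y\ge t+Ch$, and satisfies $|k_t'|\le C/h$. Thus

$$\prod_jk_{t_j}(y_j)=\int\mathbb 1\{\mathbf y\le\mathbf x\}\,\kappa_{\mathbf t}(d\mathbf x),$$

where $\kappa_{\mathbf t}$ is a signed measure of mass $1$ and uniformly bounded variation, carried within distance $Ch$ of $\mathbf t$. Likewise, $\varphi(y)=\int\mathbb 1\{y\le v\}\,\varrho(dv)$ for a finite signed measure $\varrho$ on $(-\infty,\infty]$. If $Z_n$ now denotes the empirical process of the pairs, then

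$$\sqrt n(\hat\Psi_n-\mathbb E\hat\Psi_n)(\mathbf t)=\iint Z_n(\mathbf x,v)\,\kappa_{\mathbf t}(d\mathbf x)\,\varrho(dv).$$

Let $Z$ be the limit given by Theorem 4.1. The marginal distribution functions of $\mathbf X_0$ are uniformly continuous and $\tilde\alpha_1$ is summable. Hence the variance of $Z(\mathbf x,v)-Z(\mathbf t,v)$ tends to zero uniformly as $|\mathbf x-\mathbf t|\to0$. By asymptotic equicontinuity, the double integral equals $\int Z_n(\mathbf t,v)\,\varrho(dv)+o_{\mathbb P}(1)$, uniformly in $\mathbf t$. The continuous mapping theorem gives the first assertion.

For the second, $\mathbb E\hat g_n-g$ has uniformly bounded support and is orthogonal to the scaling functions of resolution $\tau$. Therefore

$$\mathbb E\hat\Psi_n(\mathbf t)-\Psi(\mathbf t)=\int(\mathbb E\hat g_n-g)(\mathbf y)\Big(\mathbb 1\{\mathbf y\le\mathbf t\}-\prod_jk_{t_j}(y_j)\Big)d\mathbf y.$$

The last factor is bounded and vanishes outside $d$ slabs of width $Ch$. By [16, Lemma 2], $\|\mathbb E\hat g_n-g\|_\infty\le Ch^{s-d/p}$. The bias is therefore $O(h^{1+s-d/p})=o(n^{-1/2})$, uniformly in $\mathbf t$. $\square$

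## 7. Appendix

In the first lemma, all sequences are finite, bounded and adapted to a filtration $(\mathscr G_q)$. We write $\mathbb E_{q-1}$ for conditional expectation given $\mathscr G_{q-1}$.

**LEMMA 7.1.** *(a) For random real functions $f_q$ on a finite set $T$,*

$$\mathbb E\max_T\Big|\sum_q(f_q-\mathbb E_{q-1}f_q)\Big|\le\Big(8\log(2\,\#T)\sum_q\mathbb E\max_Tf_q^2\Big)^{1/2}.$$

*(b) Let $V$ be a finite set of pairs of vectors with $|\mathbf a|^2+|\mathbf b|^2\le Q$, and let $\vartheta>0$. Define a matrix norm by*

$$\|A\|_V^2=\max_{(\mathbf a,\mathbf b)\in V}\big(|A\mathbf b|^2+|A^\top\mathbf a|^2\big)+2\vartheta\|A\|_{HS}^2.$$

*For random real matrices $A_q$,*

$$\mathbb E\max_{(\mathbf a,\mathbf b)\in V}\Big|\sum_q\mathbf a^\top(A_q-\mathbb E_{q-1}A_q)\mathbf b\Big|\le\Big(2Q\log(1+Q/\vartheta)\sum_q\mathbb E\|A_q\|_V^2\Big)^{1/2}.$$

### Proof of Lemma 7.1

We start with (b). Using new independent uniform variables, draw $A_q'$ from the conditional law of $A_q$ given $\mathscr G_{q-1}$. By Jensen's inequality, we may replace $A_q-\mathbb E_{q-1}A_q$ with $B_q=A_q-A_q'$. These differences are conditionally symmetric for the enlarged filtration, and $\mathbb E\|B_q\|_V^2\le4\mathbb E\|A_q\|_V^2$.

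For $\theta>0$, put

$$S_q=\begin{pmatrix}0&B_q\\B_q^\top&0\end{pmatrix},\qquad H=\sum_q\Big(\theta S_q-\frac{\theta^2}2S_q^2\Big).$$

Lieb's theorem, in the form of [23, Corollary 3.3], states that

$$\mathbb E\operatorname{tr}\exp(H_0+X)\le\operatorname{tr}\exp\big(H_0+\log\mathbb Ee^X\big)$$

for a fixed symmetric matrix $H_0$ and a random symmetric matrix $X$. Apply it to $X=\pm S$ with a uniform sign, and use $\log\cosh S\preceq S^2/2$. This gives

$$\tfrac12\sum_\pm\operatorname{tr}\exp\big(H_0\pm S-S^2/2\big)\le\operatorname{tr}e^{H_0}.$$

By conditional symmetry and induction, $\mathbb E\operatorname{tr}(e^H-I)\le0$.

Klein's inequality, which is the nonnegativity of matrix relative entropy, states that for positive definite $W$,

$$\operatorname{tr}(WH)\le\operatorname{tr}(e^H-I)+\operatorname{tr}(W\log W-W+I).$$

Take $W=I+\mathbf v\mathbf v^\top/\vartheta$, with $\mathbf v=(\pm\mathbf a,\mathbf b)$. Its eigenvalues are all $1$, except for one equal to $z=1+|\mathbf v|^2/\vartheta$. The last trace is therefore $z\log z-z+1\le(z-1)\log z$. Multiply by $\vartheta$ and use $\operatorname{tr}S_q=0$. Simultaneously for all pairs in $V$, we obtain

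$$2\theta\Big|\sum_q\mathbf a^\top B_q\mathbf b\Big|\le\frac{\theta^2}2\sum_q\|B_q\|_V^2+\vartheta\operatorname{tr}(e^H-I)+Q\log(1+Q/\vartheta).$$

Take the maximum and the expectation, and optimize over $\theta$.

For (a), symmetrize in the same way, and let $g_q=f_q-f_q'$. At each point of $T$, we have $\mathbb E\exp\sum_q(\pm\theta g_q-\theta^2g_q^2/2)\le1$. Jensen's inequality bounds the expected maximum by

$$\theta^{-1}\log(2\,\#T)+2\theta\sum_q\mathbb E\max_Tf_q^2.$$

Optimizing over $\theta$ finishes the proof. $\square$

**LEMMA 7.2.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with continuous marginals. For every integer $l\ge0$ there is a family $\mathscr R_l$ of at most $C_d2^l(l+1)^{d-1}$ products of left-open, right-closed intervals with the following property. Every box $B$ contains disjoint members of $\mathscr R_l$ whose total measure is at least $\mu(B)-C_d2^{-l}(l+1)^{d-1}$.*

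### Proof of Lemma 7.2

For $d=1$, partition the line into $2^l$ intervals of equal mass. Any interval contains all but at most two of those it meets.

For $d>1$, choose nested partitions of the first axis into $2^u$ intervals of equal marginal mass, for $0\le u\le l$. For each interval $I$ of generation $u$, apply the induction hypothesis, with parameter $l-u$, to the law of the other coordinates given that the first lies in $I$. Let $\mathscr R_l$ consist of all the resulting products with $I$. Its cardinality is at most

$$\sum_{u=0}^l2^u\,C_{d-1}2^{l-u}(l+1)^{d-2}=C_{d-1}2^l(l+1)^{d-1}.$$

Apart from a set of mass at most $2^{1-l}$, the first side of $B$ is a disjoint union of at most $2(l+1)$ of the chosen intervals. For each of them, the induction hypothesis loses mass at most $2^{-u}C_{d-1}2^{u-l}(l+1)^{d-2}$. Adding these losses proves the lemma. $\square$
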